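\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fb}{\mathbf{b}}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fw}{\mathbf{w}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^\mathsf{T}}
\DeclareMathOperator{\Mat}{Mat}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title[The error bound for hierarchical tensor decomposition]{A short proof of the error bound for hierarchical tensor decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Contrastive independent component analysis finds patterns in data by applying a hierarchical tensor decomposition (HTD) to a symmetric tensor of order four. Wang, Maraj, and Seigal proved that HTD has error $O(\epsilon^2)+O(\delta)$, where $\epsilon$ bounds the inner products between patterns and $\delta$ bounds the noise. We give a short proof that needs only the spectral theorem and involves no orthogonalization. A few more lines improve $\epsilon^2$ to $\epsilon^3$ for the patterns and to $\epsilon^4$ for their coefficients. Both exponents are optimal.
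\end{abstract}

\maketitle

\section{Introduction}

The rank one summands of a cumulant tensor describe the independent signals in a dataset. When the summands are orthogonal, eigendecompositions recover them. In applications they are at best nearly orthogonal, and the tensor is estimated from samples. One therefore needs to know how much accuracy is lost for each of these two reasons.

Wang, Maraj, and Seigal meet this question in their work on contrastive independent component analysis~\cite{WMS24}. Their hierarchical tensor decomposition (HTD) diagonalizes the flattening of a tensor, and then diagonalizes each leading eigenvector, viewed as a matrix. Their main result~\cite[Theorem 3.4]{WMS24} says that HTD recovers patterns and coefficients with error $O(\epsilon^2)+O(\delta)$, if the patterns have inner products of size at most $\epsilon$ and the noise has norm at most~$\delta$. The proof builds an auxiliary matrix by Gram--Schmidt orthogonalization, controls it by an induction, and then applies Weyl's theorem and the Davis--Kahan theorem twice each.

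We show that no auxiliary matrix is needed. The square of each true pattern is already an approximate eigenvector of the flattening, and the theorem follows by expanding it in the eigenbasis that HTD computes. Since we never move the true patterns, we can also substitute our estimates back into the eigenvalue equation. This shows that the error has no term of order $\epsilon^2$ at all.

Section~\ref{sec:approx} explains the idea and its relation to earlier work. Section~\ref{sec:htd} recalls HTD and proves the theorem. Section~\ref{sec:error} obtains the optimal exponents, and from them the explicit constants in~\cite[Appendix B]{WMS24}.

\section{From eigenvectors to approximate eigenvectors}\label{sec:approx}

We equip vectors, matrices, and tensors with the entrywise inner product, and write $\|\cdot\|$ for the associated (Frobenius) norm. We set $[\ell]=\{1,\ldots,\ell\}$. Patterns are determined only up to sign, so we compare unit vectors using $d(\fb,\fc)=\min\{\|\fb-\fc\|,\|\fb+\fc\|\}$. It satisfies
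\begin{equation}\label{eq:dist}
d(\fb,\fc)^2=2-2|\langle\fb,\fc\rangle|\leq 2\big(1-\langle\fb,\fc\rangle^2\big).
\end{equation}

Let $T$ be a symmetric $p\times p\times p\times p$ tensor. We regard its $p^2\times p^2$ flattening as the linear map on $p\times p$ matrices given by
\[
\Mat(T)(X)_{ab}=\sum_{c,d}T_{abcd}X_{cd}.
\]
This map is self-adjoint, its values are symmetric matrices, and $\|\Mat(T)(X)\|\leq\|T\|\|X\|$ by Cauchy--Schwarz. We call its eigenvectors \emph{eigenmatrices}.

Suppose that $T=\sum_j\nu_j\fb_j^{\otimes4}$ for unit vectors $\fb_j$, and put $B_j=\fb_j\fb_j\T$. Then
\[
\Mat(T)(X)=\sum_j\nu_j\langle B_j,X\rangle B_j
\qquad\text{and}\qquad
\langle B_i,B_j\rangle=\langle\fb_i,\fb_j\rangle^2.
\]
If the $\fb_j$ are orthogonal, then $B_i$ is an eigenmatrix with eigenvalue $\nu_i$. If they are nearly orthogonal, then $B_i$ nearly satisfies the eigenvalue equation. Our tool for using this is Parseval's identity: if $S$ is self-adjoint, with orthonormal eigenbasis $\fu_k$ and eigenvalues~$\sigma_k$, then every vector $\fx$ and scalar $t$ satisfy
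\begin{equation}\label{eq:parseval}
\|S\fx-t\fx\|^2=\sum_k(\sigma_k-t)^2\langle\fx,\fu_k\rangle^2.
\end{equation}

\subsection{Related Work}

Eigenmatrices of fourth cumulants were used for source separation by Cardoso~\cite{Car90}. Batselier and Wong decompose symmetric tensors by repeated eigendecompositions followed by least squares~\cite{BW16}.

Apart from~\cite{WMS24}, the closest analysis is that of composite PCA by Han and Zhang~\cite{HZ23}. Their method has the same two spectral steps as HTD. For positive coefficients, their bounds also give a pattern error of order $\epsilon^2$ in the noiseless case. They too compare with an auxiliary matrix, built from a polar decomposition in place of Gram--Schmidt, and they then apply Wedin's theorem. The pattern estimate in Step~2 of our proof is a symmetric version of~\cite[Proposition 3]{HZ23}, with a weaker constant.

Locating an eigenpair by means of~\eqref{eq:parseval} is classical. It is the standard proof of the residual and gap bounds in~\cite[Chapters 4 and 11]{Par98}, and it gives the one-vector case of the Davis--Kahan theorem~\cite{DK70}. The dimension count in Step~1 is the usual one behind the min-max principle. Our contribution is to apply these arguments directly to the non-orthogonal matrices $B_i$.

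To our knowledge, the exponents in Section~\ref{sec:error} are new. The leading noise term in the pattern bound there does not involve the gaps between coefficients. Auddy and Yuan proved bounds with this feature for pairs of orthogonally decomposable tensors~\cite{AY20}.

None of the results cited here is used in our proofs.

\section{Hierarchical tensor decomposition}\label{sec:htd}

\subsection{The HTD algorithm}

Algorithm~\ref{alg:htd} is \cite[Algorithm 1]{WMS24} in our notation. An eigenmatrix with nonzero eigenvalue lies in the image of the flattening, so it is symmetric. A zero eigenvalue contributes a zero summand, whose pattern can be any unit vector. Ties may be broken arbitrarily.

\begin{algorithm}[htbp]
\caption{Hierarchical tensor decomposition}\label{alg:htd}
\begin{algorithmic}[1]
\Require A symmetric $p\times p\times p\times p$ tensor $\hat T$ and a rank $\ell$.
\State Find an orthonormal basis of eigenmatrices $V_1,\ldots,V_{p^2}$ of $\Mat(\hat T)$, with eigenvalues $\lambda_1,\ldots,\lambda_{p^2}$. Keep the $\ell$ indices for which $|\lambda_i|$ is largest.
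\State For each index $i$ that is kept, let $\beta_i$ be an eigenvalue of $V_i$ of largest magnitude, with unit eigenvector $\fc_i$.
\Ensure The patterns $\fc_i$ and the coefficients $\mu_i=\lambda_i\beta_i^2$.
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy of the decomposition}

The following is \cite[Theorem 3.4]{WMS24}. We spell out two conventions that are implicit there: the $\fb_i$ have unit length and the $\nu_i$ are nonzero. Both are necessary, since HTD returns unit vectors and a pattern with coefficient zero does not affect $T$. We omit the hypotheses that $\ell\leq p$ and that the $\fb_i^{\otimes2}$ are linearly independent, since we do not use them.

\begin{theorem}\label{thm:main}
Let $T=\sum_{i=1}^\ell\nu_i\fb_i^{\otimes4}$, where $\nu_1>\cdots>\nu_\ell$ are nonzero and $\fb_1,\ldots,\fb_\ell\in\RR^p$ are unit vectors with $|\langle\fb_i,\fb_j\rangle|\leq\epsilon$ for $i\neq j$. Apply HTD with rank $\ell$ to a symmetric tensor $\hat T$ with $\|\hat T-T\|\leq\delta$, and sort the output so that $\mu_1\geq\cdots\geq\mu_\ell$. Then, for all $i\in[\ell]$,
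\[
|\nu_i-\mu_i|=O(\epsilon^2)+O(\delta)
\qquad\text{and}\qquad
d(\fb_i,\fc_i)=O(\epsilon^2)+O(\delta).
\]
The implied constants depend only on $\nu_1,\ldots,\nu_\ell$.
\end{theorem}

\begin{proof}
Let $\nu$ be the smallest distance between two of the numbers $0,\nu_1,\ldots,\nu_\ell$, and set
\[
N=\sum_{j=1}^\ell|\nu_j|,\qquad \eta=N\epsilon^2+\delta,\qquad s=\frac{2\eta}{\nu}.
\]
We must show that both errors are $O(\eta)$. They never exceed $2N+\delta$ and $\sqrt2$ respectively, since $|\mu_i|\leq\|\hat T\|\leq N+\delta$. So we may assume that
\begin{equation}\label{eq:small}
\eta\leq\frac{\nu^2}{6N}.
\end{equation}
As $\nu\leq N$, this gives $\eta\leq\nu/6$ and $s\leq\nu/(3N)\leq1/3$. Put $B_j=\fb_j\fb_j\T$, $\hat M=\Mat(\hat T)$, and $E=\Mat(\hat T-T)$, so that
\begin{equation}\label{eq:action}
\hat M(X)=\sum_{j=1}^\ell\nu_j\langle B_j,X\rangle B_j+E(X),
\qquad \|E(X)\|\leq\delta\|X\|.
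\end{equation}

\emph{Step 1: the eigenmatrices.}
Taking $X=B_i$ in~\eqref{eq:action} gives $\|\hat M(B_i)-\nu_iB_i\|\leq\eta$. By~\eqref{eq:parseval}, the coordinates $x_{ik}=\langle B_i,V_k\rangle=\fb_i\T V_k\fb_i$ of $B_i$ satisfy
\begin{equation}\label{eq:average}
\sum_k(\lambda_k-\nu_i)^2x_{ik}^2\leq\eta^2,
\qquad\text{where}\quad \sum_kx_{ik}^2=1.
\end{equation}
Hence some eigenvalue lies within $\eta$ of $\nu_i$. The closed intervals of radius $\eta$ about $0,\nu_1,\ldots,\nu_\ell$ are disjoint, so we can number the eigenvalues to have $|\lambda_i-\nu_i|\leq\eta$ and $|\lambda_i|>\eta$ for $i\in[\ell]$. We check at the end that this numbering sorts the output.

For $k>\ell$, the $(\ell+1)$-dimensional span of $V_1,\ldots,V_\ell,V_k$ contains a matrix $X$ of norm one orthogonal to $B_1,\ldots,B_\ell$. By~\eqref{eq:parseval} and~\eqref{eq:action},
\[
\min\{|\lambda_1|,\ldots,|\lambda_\ell|,|\lambda_k|\}\leq\|\hat M(X)\|\leq\delta\leq\eta,
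\]
which forces $|\lambda_k|\leq\eta$. Thus HTD keeps the indices $1,\ldots,\ell$. Moreover, $|\lambda_k-\nu_i|\geq\nu-\eta\geq\nu/2$ for all $i\in[\ell]$ and all $k\neq i$. So~\eqref{eq:average} gives
\begin{equation}\label{eq:overlap}
1-x_{ii}^2=\sum_{k\neq i}x_{ik}^2\leq s^2.
\end{equation}

\emph{Step 2: the output.}
By~\eqref{eq:overlap}, we have $1-s^2\leq x_{ii}^2\leq\|V_i\fb_i\|^2\leq\beta_i^2$. The squares of the eigenvalues of $V_i$ sum to $\|V_i\|^2=1$, so the eigenvalues other than $\beta_i$ have magnitude at most $s$. Expanding $\fb_i$ in an eigenbasis of $V_i$ therefore gives
\[
1-s^2\leq\|V_i\fb_i\|^2\leq\langle\fb_i,\fc_i\rangle^2+s^2.
\]
By~\eqref{eq:dist}, we conclude that $d(\fb_i,\fc_i)\leq2s=4\eta/\nu$. For the coefficients,
\begin{equation}\label{eq:coefficient}
|\mu_i-\nu_i|=\big|\beta_i^2(\lambda_i-\nu_i)-(1-\beta_i^2)\nu_i\big|\leq|\lambda_i-\nu_i|+|\nu_i|s^2.
\end{equation}
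Since $|\nu_i|s^2\leq\nu s/3\leq\eta$, we get $|\mu_i-\nu_i|\leq2\eta$. Finally, $2\eta<\nu/2$ implies $\mu_1>\cdots>\mu_\ell$, so our numbering is the one in the statement.
\end{proof}

\section{Error analysis to higher order}\label{sec:error}

Apart from noise, the eigenmatrix $V_i$ is a multiple of $B_i$ plus small multiples of the other~$B_j$. These other terms have little effect on the output, because $\|B_j\fb_i\|\leq\epsilon$ and $|\fb_i\T B_j\fb_i|\leq\epsilon^2$. We keep the notation of the previous proof.

\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, assume~\eqref{eq:small}. Then, for all $i\in[\ell]$,
\begin{align*}
|\nu_i-\mu_i|&\leq\tfrac98(\delta+Ns\epsilon^2)+|\nu_i|s^2=O(\epsilon^4)+O(\delta),\\
d(\fb_i,\fc_i)&\leq\frac{\sqrt8}{|\nu_i|}(\delta+Ns\epsilon)=O(\epsilon^3)+O(\delta).
\end{align*}
\end{theorem}

\begin{proof}
Take $X=V_i$ in~\eqref{eq:action} and apply both sides to the vector $\fb_i$. This gives
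\[
\fw:=\lambda_iV_i\fb_i-\nu_ix_{ii}\fb_i=\sum_{j\neq i}\nu_jx_{ji}\langle\fb_j,\fb_i\rangle\fb_j+E(V_i)\fb_i.
\]
By~\eqref{eq:overlap}, we have $|x_{ji}|\leq s$ for $j\neq i$, and $|x_{ii}|\geq x_{ii}^2\geq 8/9$. Therefore
\[
\|\fw\|\leq Ns\epsilon+\delta
\qquad\text{and}\qquad
\tfrac89|\lambda_i-\nu_i|\leq|(\lambda_i-\nu_i)x_{ii}|=|\langle\fw,\fb_i\rangle|\leq Ns\epsilon^2+\delta.
\]
The second estimate and~\eqref{eq:coefficient} prove the bound on the coefficients.

The eigenvalues of $\lambda_iV_i$ on $\fc_i^\perp$ have magnitude at most $|\lambda_i|s\leq\frac76|\nu_i|\cdot\frac13$. Their distance from $\nu_ix_{ii}$ is thus at least $(\frac89-\frac7{18})|\nu_i|=\frac12|\nu_i|$. Applying~\eqref{eq:parseval} with $S=\lambda_iV_i$, $\fx=\fb_i$, and $t=\nu_ix_{ii}$, and then~\eqref{eq:dist}, we obtain
\[
\|\fw\|^2\geq\tfrac14\nu_i^2\big(1-\langle\fb_i,\fc_i\rangle^2\big)\geq\tfrac18\nu_i^2\,d(\fb_i,\fc_i)^2.
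\]
This proves the bound on the patterns.
\end{proof}

\begin{remark}
In~\cite[Appendix B]{WMS24}, Theorem~\ref{thm:main} is restated with leading constants:
\begin{align*}
|\nu_i-\mu_i|&\leq(2|\nu_i|L+K)\epsilon^2+\big(2^{5/2}|\nu_i|/\nu+1\big)\delta+o(\epsilon^2)+o(\delta),\\
d(\fb_i,\fc_i)&\leq2^{3/2}L\epsilon^2+8\delta/\nu+o(\epsilon^2)+o(\delta),
\end{align*}
where $K=\sqrt8\sum_j(j-1)|\nu_j|$ and $L=2^{3/2}K/\nu+2\ell-2$. Since $s=O(\eta)$ and $\epsilon^2\leq\eta/N$, Theorem~\ref{thm:sharp} gives
\[
|\nu_i-\mu_i|\leq\tfrac98\delta+O(\eta^2)
\qquad\text{and}\qquad
d(\fb_i,\fc_i)\leq\sqrt8\,\delta/|\nu_i|+O(\eta^{3/2}).
\]
Both remainders are $o(\epsilon^2)+o(\delta)$, and $|\nu_i|\geq\nu$. Hence the restated bounds hold as well, even with $K$ and $L$ replaced by zero.
\end{remark}

The exponents of $\epsilon$ in Theorem~\ref{thm:sharp} cannot be increased.

\begin{example}[$2\times2\times2\times2$ example]
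Let $\hat T=T=\fb_1^{\otimes4}-\fb_2^{\otimes4}$, where
\[
\fb_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad
\fb_2=\begin{bmatrix}\epsilon\\ \sqrt{1-\epsilon^2}\end{bmatrix},
\]
and $\epsilon>0$ is small. The flattening sends $B_1$ to $B_1-\epsilon^2B_2$ and $B_2$ to $\epsilon^2B_1-B_2$. Its nonzero eigenvalues are therefore $\pm\lambda$, where $\lambda=\sqrt{1-\epsilon^4}$. As $\mu_1\leq\lambda$, we have
\[
\nu_1-\mu_1\geq1-\sqrt{1-\epsilon^4}\geq\tfrac12\epsilon^4.
\]
An eigenmatrix for $\lambda$ is $W=B_1-\frac{\epsilon^2}{1+\lambda}B_2$. Its leading eigenvector makes a small angle $\theta$ with $\fb_1$, where
\[
\tan2\theta=\frac{2W_{12}}{W_{11}-W_{22}}=-\epsilon^3+O(\epsilon^5).
\]
Thus $d(\fb_1,\fc_1)=\frac12\epsilon^3+O(\epsilon^5)$.
\end{example}

The cubic rate also agrees with the numerical output in~\cite[Example 3.1]{WMS24}. There $\epsilon\approx0.1$, and the two patterns are recovered with errors of about $0.001$ and $0.002$.

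\section{Summary}

We proved the error bound of Wang, Maraj, and Seigal for HTD by expanding the squares of the true patterns in the computed eigenbasis. One further use of the eigenvalue equation showed that non-orthogonality costs only $O(\epsilon^3)$ in the patterns and $O(\epsilon^4)$ in the coefficients. The proofs use the noise only through~\eqref{eq:action}, so $\delta$ need only bound the spectral norm of $\Mat(\hat T-T)$.

Our results concern the HTD step of contrastive independent component analysis. The earlier steps, which estimate and subtract the background, enter only through~$\delta$. A natural next question is whether bounding their error in the spectral norm improves the sample complexity of the whole method.

\end{document}
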